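# A Short Proof of the Operator-Size Bound on Sample Fluctuations in Local Random Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random single-qubit measurements are a convenient way to check a many-body state, so it is important to know their limits. Chen and Zhang showed that every unbiased estimator built from local Haar measurements has fluctuations bounded below by a generating function of the observable's size distribution. They also derived an observable-independent obstacle to certification. We give a short proof of both bounds, with the same constants and for all moments. The Pauli coefficients of the observable are the coefficients of the estimator along orthogonal monomials on the Bloch spheres, so the size bound follows by expanding one square. We also quantify the large-moment regime by proving their conjecture that product states maximize the state-dependent constant.

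***Introduction.—*** Quantum processors now prepare states that are far too large for full tomography. One must instead certify them, that is, decide from limited data whether the lab state is close to a pure target [1]. Randomized measurements suit this task [2]. Classical shadows estimate many observables from one data set [3, 4], and the shadow overlap certifies almost every pure state with single-qubit measurements [5]. Later work treated all pure states by adaptive measurements [6] and found the optimal copy complexity for typical targets under product measurements [7].

For local Haar measurements, Chen and Zhang [8] found lower bounds that hold for every unbiased estimator. Their derivation is of Cramér–Rao type. It varies the lab state, applies a three-factor Hölder inequality, minimizes the resulting constant by convexity and twirling, and solves a maximization over traceless operators. For the variance alone, related results come from measurement frames, where the optimum is expressed through the inverse of a frame superoperator [9–11]. Nie *et al.* recently gave a short Cauchy–Schwarz proof for the variance of a single Pauli string at the maximally mixed state [12].

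In this work, we show that the size bound is Bessel's inequality for the monomials in the measured Bloch vectors. This removes the variation and both optimization problems. The lab state enters only afterwards, through one change of measure, which also gives the observable-independent bound. The ingredients are old. Bounding a variance by orthogonal projection is classical in statistics [13]. An operator is known to fix the lowest spherical harmonics of its expansions in product projectors [14]. The weighted sum $t_\xi$ below appears in Ref. [3] as an approximate upper bound on the variance of the shadow estimator. Our contribution is the direct route from these facts to the full results of Ref. [8], and the proof uses none of the cited works.

***Setup.—*** Each of $N$ qubits is measured along an independent, uniformly random axis. We record the Bloch vectors $\boldsymbol n_i=(x_i,y_i,z_i)$ of the resulting product state $|\boldsymbol n\rangle$. Let $\mathbb E_0$ be the uniform average over $(S^2)^N$. For a lab state $\rho$, the Born rule reads

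$$
\mathbb E_\rho[f]=\mathbb E_0[q_\rho f],\qquad q_\rho(\boldsymbol n)=2^N\langle\boldsymbol n|\rho|\boldsymbol n\rangle . \tag{1}
$$

The rescaled Husimi function $q_\rho$ is nonnegative, real analytic and not identically zero, so it is positive almost everywhere. For $\rho_0=I/2^N$ it equals $1$.

An unbiased estimator of a Hermitian operator $\hat\xi\neq0$ is a real integrable function $\tilde\xi(\boldsymbol n)$ such that

$$
\mathbb E_\rho[\tilde\xi]=\xi(\rho):=\operatorname{tr}[\hat\xi\rho]\qquad\text{for every state }\rho. \tag{2}
$$

Its fluctuation is $\|\tilde\xi-\xi(\rho)\|_{\alpha,\rho}$, where $\|g\|_{\alpha,\rho}=(\mathbb E_\rho|g|^\alpha)^{1/\alpha}$ and $2\le\alpha\le\infty$.

Expand $\hat\xi=\sum_Pa_PP$ in Pauli strings, and let the size $s(P)$ be the number of non-identity factors of $P$. In the notation of Ref. [8], $\langle\hat\xi^2\rangle=\sum_Pa_P^2$, and $\overline{3^s}$ is the mean of $3^{s(P)}$ with weights $a_P^2/\langle\hat\xi^2\rangle$. We work with

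$$
t_\xi:=\sum_{P\ne I}3^{s(P)}a_P^2\;\ge\;\sum_P\big(3^{s(P)}-1\big)a_P^2=\langle\hat\xi^2\rangle\big(\overline{3^s}-1\big). \tag{3}
$$

***Sample Fluctuation from Orthogonality.—*** The proof has three steps. The first two give the size bound, and the third extends it to every lab state and moment.

**Step 1.** The function $n_P:=\langle\boldsymbol n|P|\boldsymbol n\rangle$ is the monomial obtained from $P$ by replacing $I,X,Y,Z$ on qubit $i$ with $1,x_i,y_i,z_i$. On one sphere, $1,x,y,z$ are orthogonal by reflection symmetry, and each coordinate has mean square $1/3$. The spheres are independent under $\mathbb E_0$, so

$$
\mathbb E_0[n_Pn_Q]=3^{-s(P)}\delta_{PQ}. \tag{4}
$$

Put $g=\tilde\xi-c$, with $c$ any real constant. For $P\neq I$, the operator $(I+P)/2^N$ is a state with density $1+n_P$. Subtracting Eq. (2) for $\rho_0$ from Eq. (2) for this state gives

$$
\mathbb E_0[g\,n_P]=a_P . \tag{5}
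$$

**Step 2.** If $\mathbb E_0[g^2]$ is finite, Eqs. (4) and (5) give

$$
0\le\mathbb E_0\Big[\Big(g-\sum_{P\ne I}3^{s(P)}a_Pn_P\Big)^2\Big]=\mathbb E_0[g^2]-2t_\xi+t_\xi . \tag{6}
$$

Hence $\mathbb E_0[g^2]\ge t_\xi$, which is also true when $\mathbb E_0[g^2]=\infty$. The root mean square $\sqrt{\mathbb E_0[g^2]}$ is at most $\|g\|_{\alpha,\rho_0}$, and it is at most $\|g\|_{\infty,\rho}$ for every $\rho$. Taking $c=\xi(\rho)$ and using Eq. (3), we obtain

$$
\boxed{\;\|\tilde\xi-\xi(\rho)\|_{\alpha,\rho}\ \ge\ \sqrt{\langle\hat\xi^2\rangle\big(\overline{3^s}-1\big)}\;} \tag{7}
$$

for every $\alpha\ge2$ when $\rho=\rho_0$, and for every $\rho$ when $\alpha=\infty$. In particular, it bounds the worst-case fluctuation over lab states for every $\alpha\ge 2$. This is the size bound, Eq. (9) of Ref. [8].

**Step 3.** For general $\rho$ and $2<\alpha<\infty$, apply the ordinary Hölder inequality to $g^2=(|g|^\alpha q_\rho)^{2/\alpha}\cdot q_\rho^{-2/\alpha}$, with exponents $\alpha/2$ and $\alpha/(\alpha-2)$:

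$$
\mathbb E_0[g^2]\le\kappa_\alpha(\rho)\,\|g\|_{\alpha,\rho}^2,\qquad
\kappa_\alpha(\rho):=\Big(\mathbb E_0\big[q_\rho^{-2/(\alpha-2)}\big]\Big)^{1-2/\alpha}. \tag{8}
$$

At the endpoints the same inequality is immediate, with $\kappa_2(\rho)=\sup(1/q_\rho)$ and $\kappa_\infty(\rho)=1$. The left side is at least $t_\xi$ by Step 2. Therefore, **for every observable, every unbiased estimator, every lab state and every $2\le\alpha\le\infty$,**

$$
\boxed{\;\|\tilde\xi-\xi(\rho)\|_{\alpha,\rho}^2\ \ge\ \frac{1}{\kappa_\alpha(\rho)}\sum_{P\ne I}3^{s(P)}a_P^2\;} \tag{9}
$$

with the convention $1/\infty=0$. This completes the proof.

The measure $d\boldsymbol n/(2\pi)^N$ of Ref. [8] is $2^N$ times ours, so the constant used there is $K_{\alpha,N}(\rho)=2^N\kappa_\alpha(\rho)$. Thus Eq. (9) is their general inequality, Eq. (3) of Ref. [8], with its maximum already evaluated. We did not need their result that $\rho_0$ minimizes $K_{\alpha,N}$, although it follows from Eq. (8) with $g=1$.

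Chen and Zhang also use Eq. (7) at large finite $\alpha$, through the approximation $K_{\alpha,N}\approx2^N$. The supplementary material supplies an error estimate:

$$
\frac1{\kappa_\alpha(\rho)}\ge1-\frac{2N}{\alpha-2}\qquad\text{for all }\rho\text{ and all }\alpha>4. \tag{10}
$$

So Eq. (7) holds at every lab state up to a factor $1-O(N/\alpha)$. Since $3^s-1\le(1-3^{-N})3^s$ for $s\le N$, it holds with no loss once $\alpha\ge2+2N3^N$.

***Example 1: Classical Shadows.—*** The square in Eq. (6) identifies the case of equality. The local shadow estimator [3, 4] is $\tilde\xi_{\rm sh}=\sum_P3^{s(P)}a_Pn_P$. It is unbiased by Eq. (4), because $q_\rho=\sum_P\operatorname{tr}[\rho P]\,n_P$. With $c=a_I$, Eq. (6) becomes

$$
\operatorname{Var}_{\rho_0}(\tilde\xi)=t_\xi+\mathbb E_0\big[(\tilde\xi-\tilde\xi_{\rm sh})^2\big]. \tag{11}
$$

At $\rho=\rho_0$ and $\alpha=2$, Eq. (9) is therefore attained for every observable. Up to null sets, only the shadow estimator attains it.

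***Example 2: Majority Vote.—*** The factor $\kappa_\alpha$ cannot be dropped when $\alpha$ stays fixed and $N$ grows. Let $S=\sum_iz_i$, and let $\tilde\xi$ be the indicator of $S<0$. It is an unbiased estimator of $\hat\xi=2^N\mathbb E_0\big[\tilde\xi\,|\boldsymbol n\rangle\langle\boldsymbol n|\big]$.

In the state $\rho=|0\cdots0\rangle\langle0\cdots0|$, the $z_i\in[-1,1]$ are independent with mean $1/3$. Hoeffding's inequality [15] gives $\xi(\rho)\le e^{-N/18}$. Since $|\tilde\xi-\xi(\rho)|\le1$,

$$
\|\tilde\xi-\xi(\rho)\|_{\alpha,\rho}^\alpha\le\operatorname{Var}_\rho(\tilde\xi)\le e^{-N/18}.
$$

On the other hand, Eq. (5) and symmetry give $a_{Z_i}=-\mathbb E_0|S|/(2N)$. Keeping only these terms and applying the central limit theorem,

$$
\langle\hat\xi^2\rangle\big(\overline{3^s}-1\big)\ge\frac{(\mathbb E_0|S|)^2}{2N}\longrightarrow\frac1{3\pi}.
$$

For Eq. (7) to hold at all lab states, even up to a constant factor, $\alpha$ must therefore grow at least linearly with $N$. By Eq. (10), linear growth is enough.

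***A Bound for All Observables.—*** We now turn to certification. For any two states $\rho$ and $\sigma$, Eq. (2) gives $\xi(\rho)-\xi(\sigma)=\mathbb E_0[g\,(q_\rho-q_\sigma)]$. The Cauchy–Schwarz inequality then yields

$$
|\xi(\rho)-\xi(\sigma)|^2\le\mathbb E_0[g^2]\;\mathbb E_0\big[(q_\rho-q_\sigma)^2\big]. \tag{12}
$$

By Eq. (4), the last factor is nonzero when $\sigma\ne\rho$.

Let $P_\psi=|\psi\rangle\langle\psi|$ be the target. As in Ref. [8], a certifying observable is required to satisfy $\xi(P_\psi)=1$ and $1-\xi(\sigma)\ge(1-\langle\psi|\sigma|\psi\rangle)/\tau$ for all states $\sigma$, with some constant $\tau>0$. Take $\rho=P_\psi$ and $g=\tilde\xi-1$ in Eq. (12), and bound $\mathbb E_0[g^2]$ by Eq. (8). This gives

$$
\boxed{\;\tau\,\|\tilde\xi-1\|_{\alpha,P_\psi}\ \ge\ \sup_{\sigma\ne P_\psi}\frac{1-\langle\psi|\sigma|\psi\rangle}{\sqrt{\kappa_\alpha(P_\psi)\,\mathbb E_0\big[(q_\sigma-q_{P_\psi})^2\big]}}\;} \tag{13}
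$$

With $\delta\rho=\sigma-P_\psi$, the numerator is $|\operatorname{tr}[P_\psi\delta\rho]|$, and the expression under the root is $K_{\alpha,N}(P_\psi)\int\frac{d\boldsymbol n}{(2\pi)^N}\langle\boldsymbol n|\delta\rho|\boldsymbol n\rangle^2$. This is exactly the second main result of Ref. [8], its Eq. (17).

For the GHZ state, take the target and the competing state to be $(|0\cdots0\rangle\pm|1\cdots1\rangle)/\sqrt2$. In polar coordinates, their densities differ by

$$
q_+-q_-=2\cos\Big(\sum_i\phi_i\Big)\prod_i\sin\theta_i . \tag{14}
$$

The mean square is $2(2/3)^N$, so $\tau\|\tilde\xi-1\|_{\alpha,P_\psi}\ge(3/2)^{N/2}/\sqrt{2\kappa_\alpha(P_\psi)}$. As $\alpha\to\infty$, this is the exponential rate found in Ref. [8].

Equation (14) also bounds the number of samples directly, by the standard total-variation argument used, for example, in Ref. [6]. Each $\sin\theta_i$ has mean $\pi/4$, and the absolute value of the cosine has mean $2/\pi$. The two outcome distributions are thus at total variation distance $\frac12(\pi/4)^{N-1}$. For $M$ independent samples, the distance is at most $M$ times as large. Any test that distinguishes the two states with both error probabilities at most $1/3$ therefore needs $M\ge\frac23(4/\pi)^{N-1}$, whether or not it uses an unbiased estimator.

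***Discussions.—*** We have obtained the fluctuation bounds of Chen and Zhang from one observation: unbiasedness fixes the component of the estimator along each monomial $n_P$, and that component contributes $3^{s(P)}a_P^2$ to its mean square. The projection in Eq. (6) is dual to their maximization over traceless operators, which explains why the constants agree. Working with the estimator makes the optimization unnecessary and exhibits the exact remainder, Eq. (11).

Equations (4)–(6) use only the first two moments of each Bloch vector. The bound at $\rho_0$ therefore holds unchanged for random Pauli measurements. For local Haar measurements, it would be useful to find an equally explicit formula for the smallest worst-case variance, which Eq. (7) only bounds from below.

## Supplementary Material

### The largest value of $\kappa_\alpha(\rho)$

Here we prove Eq. (10), by establishing the conjecture of Ref. [8] that pure product states maximize $K_{\alpha,N}$. The proofs of Eqs. (7), (9) and (13) do not depend on this section. We integrate out one qubit at a time, as Lieb and Solovej do for bosonic modes [16].

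Let $4<\alpha<\infty$ and $\Delta=2/(\alpha-2)\in(0,1)$. Consider a nonnegative affine function $h(\boldsymbol m)=u+\boldsymbol v\cdot\boldsymbol m$ on one sphere, with $u>0$. Nonnegativity gives $|\boldsymbol v|\le u$. Hence $h$ is a convex combination of the two functions $u(1\pm\boldsymbol e\cdot\boldsymbol m)$, where $\boldsymbol e$ is a unit vector parallel to $\boldsymbol v$. Each of $1\pm\boldsymbol e\cdot\boldsymbol m$ is uniformly distributed on $[0,2]$. Convexity of $w\mapsto w^{-\Delta}$ then gives

$$
\int\frac{d\boldsymbol m}{4\pi}\,h^{-\Delta}\le C_\Delta\,u^{-\Delta},\qquad
C_\Delta=\frac12\int_0^2w^{-\Delta}\,dw=\frac{2^{-\Delta}}{1-\Delta}. \tag{S1}
$$

With the other Bloch vectors fixed, $q_\rho$ is a nonnegative affine function of $\boldsymbol n_N$. Its mean is $u=q_{\rho'}$, where $\rho'=\operatorname{tr}_N\rho$, and this is positive almost everywhere. Applying Eq. (S1) to each qubit in turn yields

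$$
\mathbb E_0[q_\rho^{-\Delta}]\le C_\Delta^N. \tag{S2}
$$

A pure product state has $q_\rho=\prod_i(1+\boldsymbol e_i\cdot\boldsymbol n_i)$ and attains equality. Since $1-2/\alpha=1/(1+\Delta)$,

$$
\max_\rho K_{\alpha,N}(\rho)=2^NC_\Delta^{N/(1+\Delta)}=\Big(\frac2{1-\Delta}\Big)^{N/(1+\Delta)}, \tag{S3}
$$

which is the conjectured value. For $2\le\alpha\le4$, pure product states have $K_{\alpha,N}=\infty$ and are again maximizers.

Finally, Eq. (S2) implies $\kappa_\alpha(\rho)\le(1-\Delta)^{-N}$. Bernoulli's inequality gives $1/\kappa_\alpha(\rho)\ge1-N\Delta$, which is Eq. (10).
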